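# At Equilibrium, Shallow Learning Finds a Weak Neuron at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of the empirical free energy of a mean-field two-layer network is a ridgelet transform with respect to a learned hidden law. This paper determines when that law finds a feature. Inputs and label noise are Gaussian, hidden weights have unit norm, and the activation is smooth, bounded and odd, for example tanh. There are $N=d^{1+p}$ samples with $0<p<1/2$. The temperature lies in a polynomial window, and its product with the weight decay is any fixed fraction of an explicit critical value.

The target is an arbitrary network of bounded coefficient mass, plus one random neuron of amplitude $c\sim s\sqrt{d/N}$. For an explicit $s_c$ depending only on the activation, the minimizer recovers a positive fraction of the nonlinear part of this neuron if $s>s_c$, and a vanishing fraction if $s<s_c$. When the neuron's linear part is absent, no estimator can find its direction for $s<s_c$. The threshold is therefore optimal including its constant, even when the network memorizes most of the label noise.

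# Chapter 1. Introduction

Sonoda [S] studies the equilibrium of noisy gradient descent with weight decay $\lambda$ and temperature $\beta$. Its mean amplitude is a regularized ridgelet transform with respect to its own hidden marginal, and that marginal is
$$\nu^*(dw)\ \propto\ \exp\big(h(w)^2/(2\lambda\beta)\big)\,\nu_0(dw),$$
where $h(w)$ is the correlation of the neuron $w$ with the residual. In the ridgelet limit of [S], $\nu^*$ returns to the prior $\nu_0$, so no feature is learned. The sample-size threshold of [S] is a sufficient condition. This leaves open how many samples $\nu^*$ needs to find a feature, and whether another method could use fewer.

Theorem 7 answers both questions for a weak neuron of amplitude $c\asymp\sqrt{d/N}$, under assumptions (A1)–(A3) below. The transition occurs at
$$N=s_c^2\,\frac d{c^2},\qquad s_c^2=\inf_{0<q<1}\frac{-q-\log(1-q)}{\xi(q)},$$
where $\xi$ is the covariance function of the nonlinear part of the activation. If the linear part of the neuron is removed, this is also the threshold for an observer who knows the rest of the target. The network is told nothing about the target.

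The mechanism is that the network memorizes just enough noise to make the variance of $h$ under $\nu_0$ equal to $\lambda\beta$. At that scale its Gibbs weight has the form of the likelihood of a single neuron. The proof compares two bounds on the free energy:

- An upper bound comes from the information that the labels carry about the hidden direction.
- A lower bound comes from a Gaussian-measure-preserving flow, which turns data without the neuron into data with it.

The gap between the two bounds forces the network to contain the neuron.

The results concern equilibrium, at infinite or polynomial width. No bound on the training time or on the total test error is claimed.

**Earlier work.** Mean-field Langevin dynamics is developed in [MMN, NWS, Chi]. Adaptivity of infinite-width networks to hidden directions is proved in [Ba], and sample sizes of order $d$, up to constants or logarithms, are obtained in [MWE, SWLS]. Sharp transitions with condensation of hidden units have been predicted by methods of statistical physics [RSR, TF]. Sharp thresholds have also been studied for Bayes-optimal learners [NB], for gradient descent at fixed width [MW], and for quadratic activations [ETZK]. I know of no earlier proof that a trained network with a non-polynomial activation attains this threshold with the sharp constant, or that it does so while memorizing noise.

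The structure theorem, the strong-convexity identity and the finite-width entropy bound are taken from [S]. The constant $s_c$ is the critical inverse temperature of a spherical spin glass [Ta, Ch13]. Its role in Chapter 5 follows the theory of spiked tensors [Ch19, JLM]. The upper bound in Chapter 6 is a pointwise form of the information inequality of [RZ, XR].

# Chapter 2. Setting

This chapter fixes the features, the data and the free energy, and states the results. All limits are taken as $d\to\infty$.

## 2.1 Features and data

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\nu_0$ its uniform probability measure. Let $z\sim\mathcal N(0,1)$.

**Definition 1.** (A1) The activation $\sigma\in C^3(\mathbb R)$ is odd and nonzero, $|\sigma|\le1$, and its first three derivatives are bounded. Put
$$\mu_1:=\mathbb E[z\sigma(z)],\qquad \psi(t):=\sigma(t)-\mu_1t .$$
For $x\sim P_X:=\mathcal N(0,I_d)$ and $w,w'\in\mathbb S$, define $\xi(w\cdot w'):=\mathbb E[\psi(w\cdot x)\psi(w'\cdot x)]$ and $\xi_1:=\xi(1)$.

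By the Hermite expansion, $\xi$ is a power series with nonnegative coefficients and only odd degrees $\ge3$. Hence $0<\xi_1\le1$ and $|\xi(q)|\le\xi_1|q|^3$.

**Definition 2.** The *threshold* $s_c\in(0,\infty)$ is given by $s_c^2:=\inf_{0<q<1}\,(-q-\log(1-q))/\xi(q)$.

**Definition 3.** (A2) Fix $0<p<\frac12$, and put $N:=\lfloor d^{1+p}\rfloor$ and $\alpha:=N/d$. Let $x_i\sim P_X$, $W_i\sim\mathcal N(0,1)$ for $i\le N$, and $\theta\sim\nu_0$ be independent. The labels are
$$y_i=g(x_i)+c\,\psi(\theta\cdot x_i)+\vartheta\,c\,\mu_1\,\theta\cdot x_i+W_i .$$
Here $\vartheta\in\{0,1\}$ and $c\sqrt\alpha\to s\in[0,\infty)$. The *background* is $g(x)=\int\sigma(w\cdot x)\,\gamma(dw)$, where $\gamma$ is a deterministic signed measure that may depend on $d$ and has total mass at most a constant $A$.

For $\vartheta=1$ the planted term is the neuron $c\,\sigma(\theta\cdot x)$. For $\vartheta=0$ its linear part is removed. The two cases coincide if $\mu_1=0$.

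The matrix with rows $x_i$ is $X$. On $\mathbb R^N$ put $\langle u,v\rangle:=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$.

## 2.2 Free energy

**Definition 4.** For a probability measure $\rho$ on $\mathbb R\times\mathbb S$ put $F_\rho(x):=\int a\,\sigma(w\cdot x)\,\rho(da\,dw)$. With $\mu_U:=\mathcal N(0,\beta/\lambda)\otimes\nu_0$, the *free energy* is
$$\mathcal F(\rho):=\tfrac12\|y-F_\rho(X)\|^2+\beta\,\mathrm{KL}(\rho\|\mu_U).$$
(A3) For fixed $b\in(p,1-p)$ and $k\in(0,1]$, $\ \beta=d^{-b}$ and $N\lambda\beta=k^2\xi_1$.

For $p<\frac13$ this includes the usual mean-field scaling $\beta/\lambda\asymp1$, as well as regimes with $\beta/\lambda\to0$ and $\beta/\lambda\to\infty$. For $R\in\mathbb R^N$ put
$$h_R(w):=\langle R,\sigma(Xw)\rangle,\qquad Z(R):=\int e^{h_R^2/(2\lambda\beta)}\,d\nu_0=\int e^{ah_R(w)/\beta}\,d\mu_U\ \ge1 .$$

**Theorem 5** ([S], Theorems 213, 217 and 276–281). For every sample, $\mathcal F$ has a unique minimizer $\rho^*$. With $R^*:=y-F_{\rho^*}(X)$,
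$$\rho^*=\nu^*(dw)\,\mathcal N(m(w),\beta/\lambda)(da),\qquad m=\frac{h_{R^*}}\lambda,\qquad \nu^*=\frac{e^{h_{R^*}^2/(2\lambda\beta)}}{Z(R^*)}\,\nu_0 .$$
The function $m$ is the regularized ridgelet transform of $y$ with respect to $\nu^*$.

## 2.3 The sample-size threshold

**Definition 6.** Write $q:=w\cdot\theta$. The *learned amplitude* is the out-of-sample coefficient
$$\hat c:=\xi_1^{-1}\,\mathbb E_x[F_{\rho^*}(x)\,\psi(\theta\cdot x)]=\xi_1^{-1}\int m\,\xi(q)\,d\nu^* .$$
The *aligned mass* is $\Lambda:=\int_{\mathcal C}|m|\,d\nu^*$, where $\mathcal C:=\{w:|q|\ge1/(2\log d)\}$.

The corresponding coefficient of the target is $c+O_P(d^{-3/2})$. A direction independent of $\theta$ has $|q|$ of order $d^{-1/2}$.

**Theorem 7** (Sharp threshold). Assume (A1)–(A3), $s>0$ and $\vartheta\in\{0,1\}$.

(a) $\|R^*-kW\|\to0$ and $\nu^*(\mathcal C)\to0$ in probability.

(b) If $s>s_c$, there is $\eta>0$, depending only on $s$ and $\sigma$, such that $\hat c\ge\eta c$ and $\Lambda\ge\eta c$ with probability tending to one.

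(c) If $s<s_c$, then $\hat c=o_P(c)$ and $\Lambda=o_P(c)$.

(d) Let $s<s_c$ and $\vartheta=0$. There is $c_0>0$ such that, for large $d$, every $\hat w\in\mathbb S$ computed from $X,y,g,c$ and independent randomness satisfies
$$\mathbb P(|\hat w\cdot\theta|\ge t)\le e^{-c_0dt^4}\qquad(\alpha^{-1/12}\le t\le1).$$

By (a), the mean squared training error tends to $k^2$, which can be any small fraction of the noise variance. The threshold does not depend on $k$, $b$ or $g$.

The restriction $\vartheta=0$ in (d) is needed. If $\vartheta\mu_1\ne0$, an observer who knows $g$ can correlate with $\theta$ by linear regression. Part (c) shows that this does not lower the network's threshold.

As an example, take the teacher $\sum_{j\ge1}j^{-r}\tanh(\theta_j\cdot x)$ with $r>1$ and independent uniform $\theta_j$. Let $j=j_d$ satisfy $j\,(s_c^2d/N)^{1/(2r)}\to t\in(0,\infty)$. Conditioning on the other directions shows that neuron $j$ is found if $t<1$ and is not found if $t>1$.

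**Theorem 8** (Finite width and fixed features). Keep the assumptions of Theorem 7.

(a) Let $M\ge N^4$ and $F_M:=M^{-1}\sum_{l\le M}a_l\sigma(w_l\cdot{})$. Draw the parameters from the stationary law of $M$-particle noisy gradient descent,
$$\pi_M\propto e^{-M\|y-F_M(X)\|^2/(2\beta)}\mu_U^{\otimes M}.$$
Then the learned amplitude of $F_M$ is $\hat c+o_P(c)$.

(b) Let $\mathcal H_X$ be the span of the functions $\int\sigma(w\cdot x_i)\sigma(w\cdot{})\,\nu_0(dw)$, $i\le N$. This space contains the network synthesized from every regularized ridgelet transform of $y$ with respect to $\nu_0$. For every $s$, the learned amplitude is $o_P(c)$ uniformly over the $L^2(P_X)$ unit ball of $\mathcal H_X$.

## 2.4 Conventions

The positive constants $C,c_0,\delta$ may depend on $\sigma,A,p,b,k,s$ and may change from line to line. The abbreviation w.h.p. means with probability tending to one. The notation $U\prec u$ means $|U|\le u(\log d)^C$ w.h.p.

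By (A2) and (A3), for large $d$,
$$\beta+d^{-1/2}\le d^{-\delta}/\alpha,\qquad 1/\beta\le d^{1-\delta}/\alpha,\qquad \lambda\beta d=k^2\xi_1/\alpha. \tag{1}$$
The following standard Gaussian bounds are used without comment. W.h.p. $\|X\|_{\rm op}\le2\sqrt N$ and $\|y\|\le C$. Moreover,
$$\max_i(|W_i|+|\theta\cdot x_i|)\prec1,\qquad \max_{i,j}\Big|\frac{x_i\cdot x_j}d-\delta_{ij}\Big|\prec d^{-1/2},\qquad \|W\|^2-1\prec N^{-1/2}.$$
The general facts (F1)–(F3) and Theorems 22 and 23 are in Chapter 7.

# Chapter 3. Basic lemmas

This chapter contains a comparison of the free energies of two samples, a priori bounds on the minimizer, and the solution of a Stein equation. Put $V:=\min\mathcal F$.

## 3.1 Comparison of two samples

**Theorem 9.** (a) For every $R\in\mathbb R^N$, $\ \langle y-R^*,R-R^*\rangle\le\beta\log Z(R)$.

(b) Let $V',R',\nu'$ be the optimal value, residual and hidden marginal of a second sample $(X',y')$. Put $\Delta(w):=\langle R',\sigma(Xw)-\sigma(X'w)\rangle$. Then
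$$V\ \ge\ V'+\langle R',y-y'\rangle-\int m\,\Delta\,d\nu^*+\beta\,\mathrm{KL}(\nu^*\|\nu').$$

*Proof.* By Theorem 5, $d\rho^*/d\mu_U=e^{ah_{R^*}/\beta}/Z(R^*)$. Jensen's inequality gives
$$\beta\log\frac{Z(R)}{Z(R^*)}\ge\int a\,(h_R-h_{R^*})\,d\rho^*=\langle R-R^*,y-R^*\rangle .$$
Since $Z(R^*)\ge1$, this proves (a). The same density gives
$$V=\langle R^*,y\rangle-\tfrac12\|R^*\|^2-\beta\log Z(R^*). \tag{2}$$

For (b), let $\rho'$ and $Z'$ be the minimizer and its normalizing constant for the second sample. Add the two relations
$$\tfrac12\|y-F_{\rho^*}(X)\|^2\ge\langle R',y-F_{\rho^*}(X)\rangle-\tfrac12\|R'\|^2,$$
$$\beta\,\mathrm{KL}(\rho^*\|\mu_U)=\beta\,\mathrm{KL}(\rho^*\|\rho')+\langle R',F_{\rho^*}(X')\rangle-\beta\log Z'.$$
Then use (2) for the second sample and $\mathrm{KL}(\rho^*\|\rho')\ge\mathrm{KL}(\nu^*\|\nu')$. □

## 3.2 A priori bounds

**Theorem 10.** (a) For every sample, each of
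$$\|R^*\|^2,\qquad 2\beta\log Z(R^*),\qquad 2\beta\,\mathrm{KL}(\nu^*\|\nu_0),\qquad \lambda\int m^2\,d\nu^*$$
is at most $\|y\|^2$.

(b) For every sample and every $e\in\mathbb S$, $\int(w\cdot e)^2\,d\nu^*\le C(1+\|y\|^2)/(\beta d)$. Moreover, $\mathrm{Lip}(F_{\rho^*})\le C(1+\|y\|^2)\sqrt\alpha$.

(c) If $\|X\|_{\rm op}\le2\sqrt N$, $\|R\|\le C$ and $\log Z(R)\le C/\beta$, then $\sup|h_R|\le C'\sqrt{\log d/\alpha}$. In particular, w.h.p.
$$\alpha^{-1/2}\sup|m|\le C\beta d\sqrt{\log d}. \tag{3}$$

*Proof.* For (a), use $0\le V\le\mathcal F(\mu_U)=\frac12\|y\|^2$, identity (2), and the chain rule
$$\mathrm{KL}(\rho^*\|\mu_U)=\mathrm{KL}(\nu^*\|\nu_0)+\frac\lambda{2\beta}\int m^2\,d\nu^*.$$

The first bound in (b) follows from (a), (F1) and (F2). The second follows from $|e\cdot\nabla F_{\rho^*}|\le C\int|m|\,|w\cdot e|\,d\nu^*$, Cauchy–Schwarz and (1).

In (c), $h_R$ is $C$-Lipschitz, and a cap of radius $1/N$ has measure at least $(3N)^{-d}$. Integrating over such a cap around a maximizer of $|h_R|$ gives
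$$(\sup|h_R|-C/N)_+^2\le2\lambda\beta\,(\log Z(R)+d\log(3N)).$$
Now use (1). □

## 3.3 The Stein function

**Theorem 11.** The function $\omega(t):=\int_0^1\mathbb E\,\psi'(rt+\sqrt{1-r^2}\,z)\,dr$ is $C^2$, and $\omega,\omega',\omega''$ are bounded. It satisfies $t\omega(t)-\omega'(t)=\psi(t)$. With expectations taken at $z$,
$$\mathbb E\,\omega=0,\qquad \mathbb E[\omega\sigma']=\mathbb E[\omega\psi']=\mathbb E[\omega^2+\omega'^2]=\xi_1 .$$
For $w,\theta\in\mathbb S$, $\ q\,\mathbb E_x[\omega(\theta\cdot x)\sigma'(w\cdot x)]=\xi(q)$.

*Proof.* The bounds follow from (A1). If $\psi=\sum_{j\ge3}b_j\mathrm{He}_j$, then $\omega=\sum_{j\ge3}b_j\mathrm{He}_{j-1}$. This gives the differential equation and $\mathbb E\,\omega=0$. Gaussian integration by parts gives $\mathbb E[\omega^2+\omega'^2]=\mathbb E(z\omega-\omega')^2=\xi_1$. It also gives $\mathbb E[\psi(\theta\cdot x)f(x)]=\mathbb E[\omega(\theta\cdot x)\,\theta\cdot\nabla f(x)]$ for Lipschitz $f$, which yields the remaining identities. □

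# Chapter 4. Structure of the residual

This chapter shows that the residual is close to $kW$. A trial hidden law shows that the network can memorize the noise down to this level. A trial residual shows that it gains nothing by going further.

## 4.1 A hidden law that memorizes the noise

**Theorem 12.** Fix $C_0$. W.h.p., for all $t\in[-1,1]$ and all $R$ with $\|R\|\le C_0$ and $\log Z(R)\le C_0/\beta$,
$$\xi_1\langle R,W\rangle+t\mu_1\sqrt\alpha\,\langle R,X\theta\rangle\ \le\ k\sqrt{\xi_1(\xi_1+t^2)}+d^{-\delta}.$$

*Proof.* Fix $b'\in(b,1-p)$ and put $u:=d^{b'/2}$. Then
$$\alpha+1/\beta\le d^{-\delta}u^2,\qquad u^2\le d^{1-\delta}/\alpha. \tag{4}$$
Let $G\sim\mathcal N(0,I_d)$ be independent of everything else, and put $G_i:=G\cdot x_i/\sqrt d$. Define
$$v(G):=\frac1{\sqrt{Nd}}\sum_iW_i\,\omega(G_i)\,x_i,\qquad T:=G+u\,(v(G)+t\theta).$$
Let $\nu$ be the law of $T/|T|$ given $(X,W,\theta)$. All bounds below are uniform in $t$.

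*Step 1: the entropy of $\nu$.* The Jacobian $\nabla v=(d\sqrt N)^{-1}\sum_iW_i\,\omega'(G_i)\,x_ix_i^\top$ is symmetric, and $\sup_G\|\nabla v\|_{\rm op}\prec\sqrt{\alpha/d}$. By (4), $u\|\nabla v\|_{\rm op}\le d^{-\delta}$ everywhere, so $G\mapsto T$ is a diffeomorphism. A change of variables and the identity $\mathbb E_G[G\cdot v]=\mathbb E_G\operatorname{tr}\nabla v$ give
$$\mathrm{KL}(T\|G)=\mathbb E_G\Big[\tfrac{u^2}2|v+t\theta|^2+u\operatorname{tr}\nabla v-\log\det(I+u\nabla v)\Big].$$
Expanding the logarithm,
$$\mathrm{KL}(T\|G)\le\tfrac{u^2}2(1+d^{-\delta})\,\mathbb E_G\big[|v+t\theta|^2+\|\nabla v\|_{\rm HS}^2\big].$$

Write $\mathbb E_G[|v|^2+\|\nabla v\|^2_{\rm HS}]=W^\top QW$. With $\Gamma:=XX^\top/d$ and the entrywise product $\circ$,
$$Q=N^{-1}(\Gamma\circ\Omega_0+\Gamma\circ\Gamma\circ\Omega_1),$$
where $\Omega_0$ and $\Omega_1$ are the Gram matrices of $(\omega(G_i))_i$ and $(\omega'(G_i))_i$. Theorem 11 gives $\operatorname{tr}Q-\xi_1\prec d^{-1/2}$.

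Schur's bound $\|\Gamma\circ\Omega\|_{\rm op}\le\|\Gamma\|_{\rm op}\max_i\Omega_{ii}$, valid for positive semidefinite $\Omega$, gives $\|Q\|_{\rm op}\le C/d$. Hence $\operatorname{Var}(W^\top QW\mid X)\le2\|Q\|_{\rm op}\operatorname{tr}Q\le C/d$. Given $(X,\theta)$, the cross term $\theta\cdot\mathbb E_Gv$ is a centered Gaussian of variance at most $C/d$. By data processing, w.h.p.
$$\mathrm{KL}(\nu\|\nu_0)\le\tfrac{u^2}2\,(\xi_1+t^2+d^{-\delta}). \tag{5}$$

*Step 2: the mean features.* Since $\sigma$ is odd, $\mathbb E_G\sigma(G_i)=0$. Taylor's formula gives
$$\mathbb E_G\,\sigma\Big(\frac{T\cdot x_i}{\sqrt d}\Big)=\frac u{d\sqrt N}\sum_jW_j\,(x_i\cdot x_j)\,\mathbb E_G[\sigma'(G_i)\omega(G_j)]+\frac{ut\,\theta\cdot x_i}{\sqrt d}\,\mathbb E_G\sigma'(G_i)+r_i ,$$
where $|r_i|\le C(u^2/d)\big(\mathbb E_G(v\cdot x_i)^2+(\theta\cdot x_i)^2\big)$. Given $(X,G)$, the variable $v\cdot x_i$ is a centered Gaussian of variance at most $C|Xx_i|^2/(Nd)\le C$. Markov's inequality therefore gives $\|r\|\prec u^2/d$.

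For $i\ne j$, the covariance of $(G_i,G_j)$ differs from the identity by $\prec d^{-1/2}$. Up to errors of that size, $\mathbb E_G\sigma'(G_i)=\mu_1$ and $\mathbb E_G[\sigma'(G_i)\omega(G_j)]=\xi_1\delta_{ij}$. Given $X$, the terms $j\ne i$ thus sum to a centered Gaussian of standard deviation $\prec u/d$. Therefore
$$\Big\|\mathbb E_G\,\sigma(XT/\sqrt d)-\frac u{\sqrt N}\big(\xi_1W+t\mu_1\sqrt\alpha\,X\theta\big)\Big\|\prec\frac{u^2}d. \tag{6}$$

*Step 3: return to the sphere.* The variable $G\cdot v=N^{-1/2}\sum_iW_i\,\omega(G_i)G_i$ has bounded second moment given $X$. Hence
$$\mathbb E_G\Big|\frac T{\sqrt d}-\frac T{|T|}\Big|\le\mathbb E_G\Big|\frac{|T|^2}d-1\Big|\prec d^{-1/2}+\frac{u^2}d .$$
The formula for $h_R$ defines a $C$-Lipschitz function on $\mathbb R^d$. By (4), this error and the error in (6) are at most $d^{-\delta}u/\sqrt N$. Thus
$$\int h_R\,d\nu\ \ge\ \frac u{\sqrt N}\Big(\xi_1\langle R,W\rangle+t\mu_1\sqrt\alpha\,\langle R,X\theta\rangle-d^{-\delta}\Big).$$
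On the other hand, (F1), (4) and (5) give
$$\int h_R^2\,d\nu\le2\lambda\beta\,\big(\mathrm{KL}(\nu\|\nu_0)+\log Z(R)\big)\le\frac{k^2\xi_1u^2}N\,(\xi_1+t^2+d^{-\delta}).$$
Cauchy–Schwarz concludes. □

## 4.2 The residual

**Theorem 13.** Assume (A1)–(A3), allowing $c=0$. Then w.h.p.
$$\|R^*-kW\|\le d^{-\delta},\qquad|\mu_1\langle R^*,X\theta\rangle|\le d^{-\delta}\alpha^{-1/2}.$$

*Proof.* *Step 1: a trial residual.* Let $P_\perp$ be the projection onto the orthogonal complement of the columns of $X$. Put $\varepsilon:=\alpha^{-1/3}$ and $R_1:=k(1-\varepsilon)P_\perp W$. Then $\|R_1-kW\|\le C\varepsilon$ w.h.p.

By Theorem 22, w.h.p. $\sup_w\|\psi(Xw)\|^2\le\xi_1(1+\varepsilon)$. Also $P_\perp\sigma(Xw)=P_\perp\psi(Xw)$. Given such an $X$, $h_{R_1}(w)$ is therefore a centered Gaussian of variance at most $(1-\varepsilon)\lambda\beta$. Hence $\mathbb E[Z(R_1)\mid X]\le\varepsilon^{-1/2}$, and $Z(R_1)\le d$ w.h.p.

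*Step 2: removal of the signal.* Theorem 9(a) gives $\langle y-R^*,R_1-R^*\rangle\le\beta\log d$. The planted term of $y$ has norm $O(\alpha^{-1/2})$. By Theorem 10(c),
$$|\langle g(X),R_1-R^*\rangle|\le A\,(\sup|h_{R_1}|+\sup|h_{R^*}|)\le d^{-\delta}.$$
Consequently
$$\|R^*-kW\|^2+(1-k)\langle W,kW-R^*\rangle=\langle W-R^*,kW-R^*\rangle\le d^{-\delta}.$$

*Step 3: conclusion.* By Theorem 10(a), Theorem 12 applies to $R^*$. With $t=0$ it gives $\langle W,kW-R^*\rangle\ge-d^{-\delta}$, which proves the first claim. Now $\langle R^*,W\rangle\ge k-d^{-\delta}$, so Theorem 12 gives
$$t\mu_1\sqrt\alpha\,\langle R^*,X\theta\rangle\le t^2/2+d^{-\delta}.$$
Take $t=\pm d^{-\delta/2}$. □

# Chapter 5. The posterior of one neuron

This chapter concerns the inference problem alone, with $\vartheta=0$ and $s>0$. Above $s_c$ the likelihood ratio is exponentially large. Below $s_c$ the direction cannot be found.

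**Definition 14.** Put $Y:=y-g(X)$ and $\psi_w:=\psi(Xw)$. The log-likelihood and the likelihood ratio are
$$\ell(w):=cN\langle Y,\psi_w\rangle-\tfrac12c^2N\|\psi_w\|^2,\qquad L:=\int e^\ell\,d\nu_0 .$$
Given $X$, let $\mathbb P_1$ be the law of the model, and let $\mathbb P_0$ be the law under which $Y=W$.

The posterior of $\theta$ is $L^{-1}e^\ell\nu_0$, and $L$ is the density of $Y$ under $\mathbb P_1$ relative to $\mathbb P_0$. In particular,
$$\mathbb P_1(L\le r)\le r\qquad(r>0). \tag{7}$$
By Theorem 22, outside an event of probability $e^{-d}$,
$$\sup_{w,w'}|\langle\psi_w,\psi_{w'}\rangle-\xi(w\cdot w')|\le C\sqrt{\log d/\alpha}. \tag{8}$$
Throughout this chapter, $X$ is fixed and satisfies (8). The Gaussian field $H(w):=cN\langle W,\psi_w\rangle$ then has covariance $d\,(s^2\xi(w\cdot w')+o(1))$, uniformly. For every set $B$ of positive measure, $\log\int_Be^\ell\,d\nu_0$ is $2s\sqrt{\xi_1d}$-Lipschitz in $W$.

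## 5.1 Above the threshold

**Theorem 15.** Let $s_c<s_-\le s_+$. There is $\varepsilon=\varepsilon(s_-,s_+,\sigma)>0$ such that, for each $s\in[s_-,s_+]$, $\log L\ge\varepsilon d$ w.h.p.

*Proof.* Choose $r\in(0,1)$ with $s_-^2\xi(r)+r+\log(1-r)>0$. The functional $\mathcal P$ of Theorem 23 satisfies
$$\mathcal P_{s^2\xi}(1,r)=\tfrac12s^2\xi_1,\qquad\partial_\tau\mathcal P_{s^2\xi}(1,r)=\tfrac12\big(s^2\xi(r)+r+\log(1-r)\big).$$
So for some $\tau<1$, the gap $\frac12s^2\xi_1-\mathcal P_{s^2\xi}(\tau,r)$ takes a value $D>0$ at $s=s_-$. This gap increases with $s$. Theorem 23 then gives $\mathbb E_0\log L\le-Dd+o(d)$.

By (F3), $\mathbb P_0(L>e^{-Dd/2})\le e^{-2\varepsilon d}$, where $\varepsilon$ depends only on $D$, $s_+$ and $\xi_1$. Hence
$$\mathbb P_1(L\le e^{\varepsilon d})=\mathbb E_0[L;\,L\le e^{\varepsilon d}]\le e^{-Dd/2}+e^{-\varepsilon d}.\qquad\square$$

## 5.2 Below the threshold

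**Theorem 16.** Let $s<s_c$, and let $\theta'$ be a sample from the posterior. Then
$$\mathbb P(|\theta\cdot\theta'|\ge t)\le Ce^{-c_0dt^2}\qquad(\alpha^{-1/5}\le t\le1).$$
Consequently Theorem 7(d) holds.

*Proof.* Fix $t_0\in(0,\frac12)$ with $s^2\xi_1t_0\le\frac1{20}$.

*Step 1: small overlaps.* Suppose $t\le|w\cdot w'|\le t_0$. For large $d$, (8) gives
$$\mathbb E_0\,e^{\ell(w)+\ell(w')}=e^{c^2N\langle\psi_w,\psi_{w'}\rangle}\le e^{d(w\cdot w')^2/8}.$$
Split according to whether $L\le r$. By (7) and (F2),
$$\mathbb P_1(t\le|\theta\cdot\theta'|\le t_0)\le r+\frac1r\iint_{|w\cdot w'|\ge t}e^{d(w\cdot w')^2/8}\,d\nu_0\,d\nu_0\le r+\frac{\sqrt2}r\,e^{-dt^2/8}.$$
Take $r=e^{-dt^2/16}$.

*Step 2: large overlaps.* Condition on $\theta$. Uniformly in $w$,
$$\ell(w)=H(w)+s^2d\,(\xi(q)-\xi_1/2)+o(d).$$
Put $D:=\frac12(s_c^2-s^2)\,\xi(t_0)>0$. For $t_1<1$ close enough to $1$,
$$\mathbb E_W\int_{|q|\ge t_1}e^\ell\,d\nu_0\le e^{s^2\xi_1d+o(d)}\,\nu_0(|q|\ge t_1)\le e^{-Dd}.$$

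Cut $\{t_0\le|q|\le t_1\}$ into finitely many thin bands, and consider a band near the latitude $\bar q$. Write $w=q\theta+\sqrt{1-q^2}\,\bar w$. Under $\nu_0$, $\bar w$ is uniform on the equator and independent of $q$.

Up to errors that vanish with the width of the band, the band has measure $\exp(\frac d2\log(1-\bar q^2))$ on the exponential scale. Up to such errors, the covariance of $H/\sqrt d$ on the band is $\zeta(\bar w\cdot\bar w')$, where
$$\zeta(r):=s^2\xi\big(\bar q^2+(1-\bar q^2)r\big).$$

Apply Theorem 23 with $\tau=0$ and $r=|\bar q|/(1+|\bar q|)$, for which $\zeta(r)=s^2\xi(|\bar q|)$. Up to the same errors, $d^{-1}\mathbb E_W\log\int_{\rm band}e^\ell\,d\nu_0$ is at most
$$\tfrac12\log(1-\bar q^2)+s^2\xi(\bar q)-\tfrac12s^2\xi_1+\tfrac12\big[s^2\xi_1-s^2\xi(|\bar q|)+|\bar q|-\log(1+|\bar q|)\big].$$
Since $\xi(\bar q)\le\xi(|\bar q|)$, this is at most
$$\tfrac12\big[s^2\xi(|\bar q|)+|\bar q|+\log(1-|\bar q|)\big]\le-D,$$
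where the last inequality is Definition 2.

Take the bands so thin that the errors are below $D/4$. By (F3) on the bands and Markov's inequality on the polar caps, $\int_{|q|\ge t_0}e^\ell\,d\nu_0\le e^{-Dd/2}$ outside an event of probability $Ce^{-c_0d}$. By (7), $L\ge e^{-Dd/4}$ outside such an event. Hence $\mathbb P_1(|\theta\cdot\theta'|\ge t_0)\le Ce^{-c_0d}$. Together with Step 1, this proves the first claim.

*Step 3: estimators.* Put $\pi:=\mathbb P(|\hat w\cdot\theta|\ge t\mid X,y,\hat w)$. Given $(X,y,\hat w)$, the vectors $\theta$ and $\theta'$ are independent and identically distributed. Condition further on both having absolute overlap at least $t$ with $\hat w$. Then
$$\mathbb E(\theta\cdot\theta')^2=\|\mathbb E\,\theta\theta^\top\|_{\rm HS}^2\ge\big(\mathbb E(\hat w\cdot\theta)^2\big)^2\ge t^4 .$$
So $|\theta\cdot\theta'|\ge t^2/2$ with conditional probability at least $t^4/2$. For $t\ge\alpha^{-1/12}$, the first claim gives
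$$(\mathbb E\pi)^2\le\mathbb E\pi^2\le Ct^{-4}e^{-c_0dt^4}.$$
The prefactor is absorbed because $dt^4\ge d\alpha^{-1/3}$. □

# Chapter 6. Energy comparison

This chapter bounds the cost of the planted neuron from both sides and proves Theorems 7 and 8. Assume (A1)–(A3) with $s>0$. Let $V_0$ be the optimal value for the inputs $X$ and the labels $g(X)+W$.

## 6.1 The upper bound

**Theorem 17.** (a) Let $V^{(\vartheta)}$ and $\nu^{(\vartheta)}$ be the optimal value and hidden marginal for $\vartheta=0,1$, with the same $(X,W,\theta)$. Then w.h.p.
$$|V^{(1)}-V^{(0)}|+\beta\,\mathrm{KL}(\nu^{(1)}\|\nu^{(0)})\le d^{-\delta}/\alpha .$$

(b) There is $\eta_0=\eta_0(s,\sigma)\ge0$, positive if $s>s_c$, such that
$$V\le V_0+k\xi_1c^2\,(\tfrac12-\eta_0)+o_P(c^2).$$

*Proof.* (a) Apply Theorem 9(b) in both directions with $X'=X$. This gives
$$c\mu_1\langle R^{(0)},X\theta\rangle+\beta\,\mathrm{KL}(\nu^{(1)}\|\nu^{(0)})\le V^{(1)}-V^{(0)}\le c\mu_1\langle R^{(1)},X\theta\rangle .$$
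Theorem 13 bounds both inner products.

(b) By (a), it suffices to treat $\vartheta=0$.

*Step 1: the information bound.* The function $h_{R^*}$ is determined by $(X,y)$. Integrating $\theta$ against its posterior gives
$$\mathbb E\bigg[\frac{e^{h_{R^*}(\theta)^2/(2\lambda\beta)}}{Z(R^*)}\cdot\frac L{e^{\ell(\theta)}}\bigg]=1 .$$
By Markov's inequality, w.h.p.
$$h_{R^*}(\theta)^2\le2\lambda\beta\,\big(\ell(\theta)-\log L+\log Z(R^*)+\log d\big).$$
Here $\ell(\theta)=d\,(s^2\xi_1/2+o_P(1))$ and $\log Z(R^*)\le C/\beta=o(d)$. By Theorem 13, $\langle R^*,\psi_\theta\rangle=h_{R^*}(\theta)+o_P(c)$. Therefore
$$\alpha\,\langle R^*,\psi_\theta\rangle^2\le k^2\xi_1^2\Big(s^2-\frac{2\log L}{\xi_1d}\Big)+o_P(1). \tag{9}$$
By (7), $\log L\ge-\log d$ w.h.p.

*Step 2: summation over amplitudes.* Fix an integer $J$. Let $R_j$ be the residual when $c$ is replaced by $jc/J$, and put $s_j:=js/J$. Applying Theorem 9(b) to consecutive amplitudes gives
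$$V-V_0\le\frac cJ\sum_{j=1}^J\langle R_j,\psi_\theta\rangle .$$
By (9) at level $s_j$, $\sqrt\alpha\,\langle R_j,\psi_\theta\rangle\le k\xi_1s_j+o_P(1)$. Letting $J\to\infty$ after $d\to\infty$ proves the bound with $\eta_0=0$.

If $s>s_c$, put $\bar s:=(s+s_c)/2$ and take $\varepsilon$ from Theorem 15 for the interval $[\bar s,s]$. For $s_j\ge\bar s$, (9) improves the factor $s_j$ to $s_j-\varepsilon/(\xi_1s)$. The bound then holds with $\eta_0=\varepsilon(s-\bar s)/(\xi_1s^3)$. □

**Theorem 18.** $\operatorname{Var}V_0\le C/d$.

*Proof.* At a given $(X,W)$, the function $V_0$ is touched from above by the free energy of the frozen minimizer. By Theorem 10, $V_0$ is therefore locally Lipschitz. Almost everywhere,
$$\partial_{W_i}V_0=R_i^*/N,\qquad\nabla_{x_i}V_0=R_i^*\,\nabla(g-F_{\rho^*})(x_i)/N,$$
where $R^*$ and $\rho^*$ belong to the labels $g(X)+W$. Theorem 10 gives $|\nabla V_0|^2\le C(1+\|W\|)^6\alpha/N$. Apply the Gaussian Poincaré inequality. □

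## 6.2 Planting a neuron by a measure-preserving flow

Consider the planar system
$$\dot z=W\,\omega(z),\qquad\dot W=-\psi(z). \tag{10}$$
The vector field is $C^1$ with linear growth, so the flow is global. Its divergence with respect to the standard Gaussian measure is $W(\omega'-z\omega+\psi)$, which vanishes by Theorem 11. Hence the flow preserves that measure.

Let $X'$ and $W'$ be standard Gaussian, let $\theta\sim\nu_0$, and let the three be independent. Put $z_i':=\theta\cdot x_i'$. Run (10) from $(z_i',W_i')$ for time $c$ to obtain $(z_i,W_i)$, and set
$$x_i:=x_i'+(z_i-z_i')\,\theta .$$
Then $(X,W,\theta)$ has the law of (A2).

Let $V',R',\nu'$ belong to the sample $(X',y')$ with $y':=g(X')+W'$. These objects are independent of $\theta$, and $V'$ has the law of $V_0$. Let $\Delta$ be as in Theorem 9(b).

**Theorem 19.** There is a function $E(w,\theta)$, determined by $(X',W')$, such that the following hold w.h.p.

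(a) For every $w$, the function $E(w,\cdot)$ is $d^{-\delta}$-Lipschitz on $\mathbb S$ and has $\nu_0$-mean zero.

(b) For every $w$, $\ |\Delta(w)-kc\,\xi(q)-cq\,E(w,\theta)|\le d^{-\delta}(c^2|q|+cq^2)$.

(c) $|\langle R',y-y'\rangle-\tfrac12k\xi_1c^2|\le d^{-\delta}c^2$.

*Proof.* Taylor expansion of (10) gives, with errors $\prec c^3$ uniformly in $i$,
$$z_i-z_i'\approx c\,W_i'\,\omega(z_i')+\tfrac{c^2}2\,(W_i'^2\,\omega\omega'-\psi\omega)(z_i'), \tag{11}$$
$$W_i+c\,\psi(z_i)-W_i'\approx\tfrac{c^2}2\,W_i'\,(\omega\psi')(z_i'). \tag{12}$$
For (12), note that the left side equals $\int_0^c[\psi(z_i(c))-\psi(z_i(t))]\,dt$. By Theorem 13, $\|R'-kW'\|\le d^{-\delta}$ w.h.p.

*Step 1: the function $E$.* Put
$$B(w,\theta):=\frac1N\sum_iR_i'W_i'\,\omega(\theta\cdot x_i')\,\sigma'(w\cdot x_i')-k\,\mathbb E_x[\omega(\theta\cdot x)\sigma'(w\cdot x)].$$
Define $\bar B(w):=\int B(w,\theta)\,\nu_0(d\theta)$ and $E:=B-\bar B$.

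Differentiate $B$ in $\theta$ along a unit vector $e$. Replacing $R'$ by $kW'$ in the derivative costs at most
$$C\,\|R'-kW'\|\,\max_i|W_i'|\,\|X'e\|\le d^{-\delta}.$$
What remains is $k$ times the deviation of the empirical mean of $W^2\omega'(\theta\cdot x)\sigma'(w\cdot x)(e\cdot x)$ from its expectation. By Theorem 22 this is $\prec\alpha^{-1/2}$, uniformly in $(w,\theta,e)$. This proves (a).

Write a uniform direction as a normalized Gaussian vector. Since $\omega$ is Lipschitz and $\mathbb E\,\omega=0$,
$$\Big|\int\omega(\theta\cdot x)\,\nu_0(d\theta)\Big|\le C\big(\,\big||x|/\sqrt d-1\big|+d^{-1/2}\big).$$
Hence $\sup_w|\bar B(w)|\prec d^{-1/2}$, which is at most $d^{-\delta}c$.

*Step 2: the change of the features.* Since $w\cdot x_i=w\cdot x_i'+q\,(z_i-z_i')$,
$$\Delta(w)=\frac qN\sum_iR_i'\,\sigma'(w\cdot x_i')\,(z_i-z_i')+O\big(q^2c^2(\log d)^C\big).$$
Insert (11). By Theorem 11, the term of order $c$ equals $kc\,\xi(q)+cq\,(E+\bar B)$.

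In the term of order $c^2$, replace $R'$ by $kW'$ at a cost $d^{-\delta}c^2|q|$. The resulting summands have mean zero because $\mathbb EW=\mathbb EW^3=0$. By Theorem 22, this term is at most $d^{-\delta}c^2|q|$ uniformly in $w$. The remainder in (11) obeys the same bound. This proves (b).

*Step 3: the change of the labels.* With $z=(z_i)_i$ and $z'=(z_i')_i$,
$$y-y'=[g(X)-g(X')]+[W+c\,\psi(z)-W']+\vartheta c\mu_1z .$$
Pair each term with $R'$.

- The first gives $\int\Delta\,d\gamma$. By (a) and (b), $|\Delta|\le Cc|q|$. Since $\int|q|\,d|\gamma|\prec d^{-1/2}$, this term is at most $d^{-\delta}c^2$ in absolute value.
- By (12) and $\mathbb E[\omega\psi']=\xi_1$, the second gives $\frac12k\xi_1c^2+O(d^{-\delta}c^2)$.
- For the third, $\langle R',z'\rangle\prec d^{-1/2}$, because $X'^\top R'/N$ is bounded and independent of $\theta$. By (11) and $\mathbb E\,\omega=0$, also $|\langle R',z-z'\rangle|\le d^{-\delta}c$.

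This proves (c). □

## 6.3 The lower bound

**Theorem 20.** Put $S:=\int|m|\,q^2\,d\nu^*$. Then
$$V\ \ge\ V_0+\tfrac12k\xi_1c^2-k\xi_1c\,\hat c+\frac{cS}{\log d}-o_P(c^2).$$

*Proof.* Work in the coupling of Section 6.2, and put $K:=\mathrm{KL}(\nu^*\|\nu')+\log d$.

The measure $\nu'$ and the function $E(\cdot,\cdot)$ are independent of $\theta$. By (F2), Fubini and Markov's inequality, w.h.p.
$$\int e^{dq^2/4}\,d\nu'\le d,\qquad\int e^{c_0d^{1+2\delta}E(w,\theta)^2}\,d\nu'\le d .$$
By (F1), $\int q^2\,d\nu^*\le4K/d$ and $\int E^2\,d\nu^*\le Cd^{-1-2\delta}K$. Together with (3), these give
$$cS\le C\beta K\sqrt{\log d},\qquad c\int|m\,q\,E|\,d\nu^*\le Cd^{-\delta}\beta K\sqrt{\log d}.$$
Theorem 10(a) and (1) give
$$c^2\int|m\,q|\,d\nu^*\le Cc^2\sqrt{\frac K{\lambda d}}\le Cc\sqrt{\beta K}\le C(c^2+\beta K).$$

Theorem 19(b) now yields, w.h.p. and with deterministic $o(1)$ terms,
$$\int m\,\Delta\,d\nu^*+\frac{cS}{\log d}\le k\xi_1c\,\hat c+o(1)\,\beta K+o(1)\,c^2 .$$
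Insert this and Theorem 19(c) into Theorem 9(b). The term $\beta\,\mathrm{KL}(\nu^*\|\nu')$ there absorbs $o(1)\beta K$, up to $\beta\log d=o(c^2)$. Finally, Theorem 18 and (1) give $V'-V_0=O_P(d^{-1/2})=o_P(c^2)$. □

## 6.4 The threshold

*Proof of Theorem 7.* Part (d) is Theorem 16. The first claim of (a) is Theorem 13. For the second, Theorem 10(b) gives $\nu^*(\mathcal C)\le C(\log d)^2/(\beta d)\to0$.

Combining Theorems 17(b) and 20 gives
$$k\xi_1\hat c\ \ge\ k\xi_1\eta_0c+\frac S{\log d}-o_P(c). \tag{13}$$
Split the integral defining $\hat c$ over $\mathcal C$ and its complement. Since $|\xi(q)|\le\xi_1|q|^3$ and $k\xi_1\le1$,
$$k\xi_1|\hat c|\ \le\ k\xi_1\Lambda+\frac S{2\log d}. \tag{14}$$

If $s>s_c$, then (13) gives $\hat c\ge\eta_0c-o_P(c)$. Together with (14), it also gives $\Lambda\ge\eta_0c-o_P(c)$. This proves (b) with $\eta=\eta_0/2$.

Let $s<s_c$. Apply (d) to a sample $\hat w$ from $\nu^{(0)}$. By Markov's inequality, w.h.p. $\nu^{(0)}(\mathcal C)\le e^{-T}$ with $T:=c_0d/(\log d)^4$. Apply (F1) to the function $T\mathbf 1_{\mathcal C}$. For either value of $\vartheta$,
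$$T\,\nu^*(\mathcal C)\le\mathrm{KL}(\nu^*\|\nu^{(0)})+\log2 .$$
By (3), Theorem 17(a) and (1),
$$\Lambda\le\sup|m|\;\nu^*(\mathcal C)\prec\sqrt\alpha\,\big(\beta\,\mathrm{KL}(\nu^*\|\nu^{(0)})+\beta\big)\le d^{-\delta}c .$$
Now (13) and (14) give $S/\log d=o_P(c)$. Then (14) gives $\hat c=o_P(c)$, which proves (c). □

*Proof of Theorem 8.* (a) Theorem 538 of [S], applied to the empirical feature, states that
$$\mathrm{KL}(\pi_M\|\rho^{*\otimes M})\le\frac1{2\beta}\int a^2\,d\rho^*.$$
By Theorems 5 and 10(a), the right side is at most $CN$ w.h.p.

Under $\rho^*$, the variable $a\,\xi(q)/\xi_1$ has mean $\hat c$ and sub-Gaussian norm at most $C(\sup|m|+\sqrt{\beta/\lambda})\le CN$. The learned amplitude $\hat c_M$ of $F_M$ is its average over the $M$ particles. Apply (F1) to $c_0M(\hat c_M-\hat c)^2/N^2$. This gives
$$\mathbb E_{\pi_M}(\hat c_M-\hat c)^2\le CN^3/M\le C/N=o(c^2).$$

(b) This is the usual dimension argument; compare [KMS]. Let $P$ be the projection onto $\mathcal H_X$. It has rank at most $N$ and is independent of $\theta$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives
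$$\mathbb E_\theta\|P\psi(\theta\cdot{})\|_{L^2(P_X)}^2\le\Big(N\iint\xi(w\cdot w')^2\,d\nu_0\,d\nu_0\Big)^{1/2}\le C\sqrt{N/d^3}=o(c^2).\qquad\square$$

# Chapter 7. Material from probability

This chapter collects the general facts used above. The only deep input is the free energy formula for spherical spin glasses.

**Theorem 21** (see [BLM, Ve]).

(F1) For probability measures $\nu,\nu'$, $\ \int f\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^f\,d\nu'$.

(F2) For $e\in\mathbb S$, $\int e^{d(w\cdot e)^2/4}\,d\nu_0\le\sqrt2$. If $f$ is $\mathsf L$-Lipschitz on $\mathbb S$ with mean zero, then $\int e^{c_0df^2/\mathsf L^2}\,d\nu_0\le2$ for an absolute $c_0>0$.

(F3) An $\mathsf L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\mathsf L^2)}$.

**Theorem 22** (Uniform deviation). Let $\Phi\in C^1(\mathbb R^3)$ satisfy $|\Phi(u)|+|\nabla\Phi(u)|\le C(1+|u|^2)$, and let $j\in\{0,1,2,3\}$. Then
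$$\sup_{w_1,w_2,w_3\in\mathbb S}\Big|\frac1N\sum_iW_i^j\,\Phi(w_1\cdot x_i,w_2\cdot x_i,w_3\cdot x_i)-\mathbb E[W^j]\,\mathbb E_x\Phi(w_1\cdot x,w_2\cdot x,w_3\cdot x)\Big|\prec\alpha^{-1/2}.$$
For $j=0$, the supremum is at most $C\sqrt{\log d/\alpha}$ with probability at least $1-e^{-d}$.

*Proof.* Condition on $W$ and put $B:=\max_i|W_i|^j$. The summands are independent and subexponential with norm at most $CB$. By Bernstein's inequality, for $t\le1$, a deviation of size $Bt$ from the conditional mean has probability at most $2e^{-c_0Nt^2}$.

Take $t=C\sqrt{\log d/\alpha}$ and apply a union bound over an $N^{-3}$-net of $\mathbb S\times\mathbb S\times\mathbb S$. Such a net has at most $e^{Cd\log d}$ points. Outside an event of probability $Ne^{-c_0N}$, all $|x_i|^2\le N$. On that event the deviation is $CBN^{3/2}$-Lipschitz, so the bound extends from the net to all points. Finally, $B\prec1$ and $N^{-1}\sum_iW_i^j-\mathbb EW^j\prec N^{-1/2}$. □

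**Theorem 23** (Crisanti–Sommers bound). Let $\zeta$ be a power series with nonnegative coefficients and $\zeta(1)<\infty$. For $\tau\in(0,1]$ and $r\in[0,1)$ put
$$\mathcal P_\zeta(\tau,r):=\frac12\Big[\zeta(1)-\zeta(r)+\tau\,(\zeta(r)-\zeta(0))+\frac1\tau\log\Big(1+\frac{\tau r}{1-r}\Big)+\log(1-r)\Big],$$
and extend this to $\tau=0$ by continuity.

Let $\varpi_n$ be the product of the uniform probability on the unit sphere of $\mathbb R^n$ and a probability measure on a compact interval. Let $H_n(w,t)$ be continuous centered Gaussian fields such that, for large $n$,
$$\sup\big|n^{-1}\mathbb E[H_n(w,t)H_n(w',t')]-\zeta(w\cdot w')\big|\le\varepsilon .$$
Then, uniformly over such fields,
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\log\int e^{H_n}\,d\varpi_n\le\mathcal P_\zeta(\tau,r)+\varepsilon .$$

*Proof.* First let $\zeta$ be a polynomial and let the covariance be exactly $n\zeta(w\cdot w')$. By [Ta] for even models and [Ch13] for general mixtures, the limit equals
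$$\frac12\inf_{\mathsf x}\Big[\int_0^1\zeta'(q)\,\mathsf x(q)\,dq+\int_0^{\hat q}\frac{dq}{\int_q^1\mathsf x}+\log(1-\hat q)\Big].$$
The infimum is over distribution functions $\mathsf x$ on $[0,1]$ with $\mathsf x(\hat q)=1$ for some $\hat q<1$. A constant term of $\zeta$ adds a centered random constant to the field and has no effect. The choice $\mathsf x=\tau$ on $[0,r)$ and $\mathsf x=1$ on $[r,1]$ gives $\mathcal P_\zeta(\tau,r)$.

Next, suppose that two centered Gaussian fields $H$ and $H'$ have covariances that differ by at most $\varepsilon n$ everywhere. Take them independent and differentiate $\mathbb E\log\int e^{\sqrt tH+\sqrt{1-t}H'}\,d\varpi_n$ in $t$. Gaussian integration by parts shows that the derivative is at most $\varepsilon n$ in absolute value. Compare $H_n$ in this way with the polynomial truncations of $\zeta$, and let the degree tend to infinity. □
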